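# Lifetime Unambitiousness for a Boxed Myopic Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Vellambi and Hutter's Boxed Myopic Artificial Intelligence (BoMAI) has no incentive to seek power outside its box whenever it plans with a benign world-model. They proved that its world-model is probably benign from some unspecified episode onward, and left open the design of an agent that is unambitious throughout its life. We give such an agent, under the assumptions used in their proof. For any $\gamma\in(0,1)$, the probability that it ever plans with a non-benign model is at most $3\gamma/w(\mu)$, where $w(\mu)$ is the prior weight of the true environment. With probability exactly 1, it does so only finitely often. It also learns to perform at least as well as a human mentor, while the expected number of mentor-led episodes grows as slowly as we please. The price is an initial period of mentor control, whose length is fixed in advance but is not computable in general. We prove that neither the waiting nor the incomputability can be avoided. We also determine which guarantees survive under two weaker forms of the assumptions.

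## I. Introduction

A capable reward maximizer has a reason to acquire power [17], since power would let it control its own reward. Cohen, Vellambi and Hutter [1] proposed a way to remove this reason. Their agent, BoMAI, cares only about the current episode, and it runs in a sealed room whose door cannot open until the episode is over. No effect on the outside world can then return in time to change the rewards it cares about. But an agent acts on its world-model, which may be wrong. They call a world-model *benign* if it respects this causal structure, and an agent *unambitious* when it plans with such a model.

Call an episode a *lapse* if the agent plans it with a non-benign world-model. The main result of [1], the Eventual Benignity Theorem, assumes that accurate non-benign models need more memory than the true environment $\mu$. It concludes that

$$\lim_{\beta\to0}\mathrm P(\text{finitely many lapses})=1,$$

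where $\beta$ controls the prior's penalty on memory. This leaves two gaps. The theorem allows any finite number of lapses, although one might be enough for a disaster. For fixed $\beta$, it also allows infinitely many with positive probability. The conclusion of [1] names unambitiousness over the whole lifetime as a goal still to be reached.

We close both gaps with a single agent, which we call *frugal*. For every $\gamma\in(0,1)$, it satisfies

$$\mathrm P(\text{no lapse, ever})\ \ge\ 1-\frac{3\gamma}{w(\mu)},\qquad \mathrm P(\text{finitely many lapses})=1,$$

and it retains the intelligence guarantees of BoMAI. To reach a given level of risk, the designer needs only a lower bound on $w(\mu)$. The second guarantee holds even if that lower bound is mistaken. The design has four parts.

- The agent prefers the plausible model that uses least memory, instead of the most probable model.
- A small non-benign model is eventually refuted under every policy. By compactness, it is probably refuted by a deadline that works for all policies at once. The mentor acts until then.
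- The standard of plausibility is slowly relaxed, so that the truth is readmitted if bad luck has excluded it.
- A readmitted model is tried only with vanishing probability until its predictions are confirmed. This keeps readmission from harming performance.

Other idealized agents have lifetime guarantees of different kinds. The agents of Cohen and Hutter [2] and Ebtekar and Cohen [5] avoid being the first to cause sufficiently simple events. The imitator of Cohen, Hutter and Nanda [3] keeps unlikely events unlikely over a given horizon. Bengio et al. [4] bound the probability of a specified harm at all times. These results do not concern the causal structure of the model being optimized. For that property, the theorem of [1] is the strongest earlier result we know.

Many of our tools are borrowed. Choosing the first unrefuted hypothesis goes back to Gold [6]. Sets of plausible models that probably always contain the truth appear in [2]–[4] and [15]. Square-root likelihoods and their Hellinger analysis come from Walker and Hjort [7] and Zhang [8]. Our exploration rule combines that of [1] with a diminishing threshold, as in BayesExp [9], and measures uncertainty by disagreement, as in query by committee [16]. Summable error budgets for almost sure identification were used by Cover [10]. Related incomputability results for learning measures appear in [12] and [13].

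We define the agent in §II and prove its intelligence results in §III. We set its schedules in §IV and prove the safety results in §V. In §VI we show that the remaining caveats are necessary.

## II. The Frugal Agent

### A. Preliminary Notation

We use the setting of [1]. The sets $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$ of actions, observations and rewards are finite, and $\mathcal H=\mathcal A\times\mathcal O\times\mathcal R$. Episodes $i=0,1,\dots$ have $m$ timesteps each. We write $h_i\in\mathcal H^m$ for episode $i$ and $h_{<i}$ for the history before it.

A world-model is a stochastic map $\nu:\mathcal H^*\times\mathcal A\rightsquigarrow\mathcal O\times\mathcal R$, and a policy is a stochastic map $\pi:\mathcal H^*\rightsquigarrow\mathcal A$. Let $\nu(h)$ and $\pi(h)$ be the products of their respective conditional probabilities along $h$. The two induce a measure on $\mathcal H^\infty$ with $\mathrm P^\pi_\nu(h)=\pi(h)\nu(h)$. The conditional expected reward in episode $i$ under this measure is $V^\pi_\nu(h_{<i})\in[0,m]$.

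The agent has a countable class $\mathcal M$ of world-models and a countable class $\mathcal P$ of mentor policies. Each carries a strictly positive prior $w$ of total mass 1. The true environment is $\mu$ and the mentor's policy is $\pi^h$. For $\theta=(\nu,\pi)$ put $w(\theta)=w(\nu)w(\pi)$, and let $\theta^*=(\mu,\pi^h)$.

Each world-model has a memory cost $\mathrm{Space}(\nu)$. We require only that finitely many models lie below any given cost. This holds in [1], where the cost of a Turing machine is the length of its bounded tape plus the logarithm of its number of states. We may therefore use the class and prior of [1], with any $\beta$. List $\mathcal M$ in order of non-decreasing cost, and write $\nu\prec\nu'$ if $\nu$ comes earlier. "Smallest" always refers to this order.

Before episode $i$, an agent draws a *controller* $c_i\in\mathcal M\cup\{\mathrm{hum}\}$ from a distribution $\rho_i$ determined by the *record* $(h_{<i},c_{<i})$. If $c_i=\mathrm{hum}$, the mentor acts for the episode. If $c_i=\nu$, the agent *plans with* $\nu$: it follows a deterministic policy $\pi^\nu_i$ that maximizes $V^\pi_\nu(h_{<i})$, with ties broken by a fixed rule. BoMAI is an agent of this form. We write $\mathrm P$ and $\mathbb E$ for the true law of the interaction, and $\mathcal F_i$ for the $\sigma$-algebra generated by the record.

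Finally, $d$ denotes total variation distance, and $H^2(Q,Q')=1-\sum_x\sqrt{Q(x)Q'(x)}$ is the squared Hellinger distance. Recall that $H$ is a metric and that $d\le\sqrt2\,H$.

### B. Beliefs

For $\theta=(\nu,\pi)$, let $Q^c_{\theta,i}$ be the distribution that $\theta$ predicts for $h_i$ under controller $c$. It is induced by $\mathrm P^\pi_\nu(\cdot\mid h_{<i})$ if $c=\mathrm{hum}$, and by $\mathrm P^{\pi^c_i}_\nu(\cdot\mid h_{<i})$ otherwise. The agent weights hypotheses by the square root of their likelihood:

$$L_i(\theta)=\prod_{j<i}Q^{c_j}_{\theta,j}(h_j),\qquad u_i(\theta)=\frac{w(\theta)\sqrt{L_i(\theta)}}{\sum_{\theta'}w(\theta')\sqrt{L_i(\theta')}}.$$

These weights factor as $u_i(\nu)u_i(\pi)$, with marginal $u_i(\nu)\propto w(\nu)\sqrt{\nu(h_{<i})}$. For $g\in(0,1)$, the models that are *plausible at level* $g$ form the finite, nonempty set

$$C_i(g)=\Big\{\nu:\ u_i(\nu)\ge g\max_{\nu'}u_i(\nu')\Big\}.$$

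The *disagreement* about a controller is

$$D_i(c)=\sum_{\theta,\theta'}u_i(\theta)u_i(\theta')\,H^2\big(Q^c_{\theta,i},Q^c_{\theta',i}\big)\in[0,1].$$

### C. Exploitation

The agent's parameters are a base level $\gamma\in(0,1)$, a waiting time $n_0$, levels $\gamma_i\in(0,\gamma]$ for $i\ge n_0$, and positive thresholds $\varepsilon_i$ decreasing to 0. The mentor controls every episode $i<n_0$.

For $i\ge n_0$, the *anchor* $\alpha_i$ is the smallest member of $C_i(\gamma)$. A model $\nu$ is *confirmed* if

$$\nu\in C_i(\gamma_i)\quad\text{and}\quad u_i(\nu)^2\ge D_i(\mathrm{hum})+D_i(\nu).$$

The *working model* $\hat\nu_i$ is the smallest among the anchor and the confirmed models. The agent exploits by planning with $\hat\nu_i$.

### D. Exploration

The agent explores by deferring to the mentor, or by trying a model in

$$T_i=\{\nu\in C_i(\gamma_i):\nu\prec\hat\nu_i\}.$$

Write $p_i=\rho_i(\mathrm{hum})$. For $i\ge n_0$, set

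$$p_i=D_i(\mathrm{hum})\,[\![D_i(\mathrm{hum})\ge\varepsilon_i]\!],\qquad \rho_i(\nu)=(1-p_i)\,w(\nu)D_i(\nu)\quad(\nu\in T_i),$$

where $[\![\cdot]\!]$ is an indicator. These probabilities sum to at most 1, and the remainder goes to $\hat\nu_i$. Since $C_i(\gamma)\subseteq C_i(\gamma_i)$, the construction ensures that

$$c_i\in\mathcal M\quad\Longrightarrow\quad c_i\in C_i(\gamma_i)\ \text{ and }\ c_i\preceq\hat\nu_i\preceq\alpha_i.\tag{1}$$

## III. Intelligence Results

The results of this section hold for every choice of parameters. They use only the first assumption of [1], which we adopt for the rest of the paper. We do not need the priors to have finite entropy.

**Assumption 1 (Prior Support).** $\mu\in\mathcal M$ and $\pi^h\in\mathcal P$.

Let $K=\ln(1/w(\theta^*))$.

**Lemma 1 (Finite Disagreement).** *With probability 1, $z:=\inf_i u_i(\theta^*)>0$. Moreover,*

$$\mathbb E\sum_{i=0}^\infty\sum_c\rho_i(c)D_i(c)\le4K.$$

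*Proof.* Let

$$Z_i=\frac{w(\theta^*)}{u_i(\theta^*)}=\sum_\theta w(\theta)\sqrt{\frac{L_i(\theta)}{L_i(\theta^*)}},\qquad G_i(c)=\sum_\theta u_i(\theta)H^2\big(Q^c_{\theta,i},Q^c_{\theta^*,i}\big).$$

Then $Z_0=1$ and $Z_i\ge w(\theta^*)$. Given the record and $c_i=c$, the episode has law $Q^c_{\theta^*,i}$, so

$$\mathbb E\Big[\frac{Z_{i+1}}{Z_i}\,\Big|\,\mathcal F_i,c_i=c\Big]=\sum_\theta u_i(\theta)\sum_x\sqrt{Q^c_{\theta,i}(x)Q^c_{\theta^*,i}(x)}=1-G_i(c).$$

Thus $Z_i$ is a non-negative supermartingale. It converges, and so is bounded, with probability 1. This gives $z>0$.

Only finitely many records of each length have positive probability, so $\ln Z_i$ is integrable. Applying $\ln x\le x-1$ to $Z_{i+1}/Z_i$ and summing gives

$$\mathbb E\sum_{i<n}\sum_c\rho_i(c)G_i(c)\le-\mathbb E\ln Z_n\le K.$$

The triangle inequality through $Q^c_{\theta^*,i}$, together with $(x+y)^2\le2x^2+2y^2$, gives $D_i(c)\le4G_i(c)$. Let $n\to\infty$. ∎

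Let $\tau_i=\sum_{\nu\in T_i}\rho_i(\nu)$ be the probability of a trial.

**Theorem 1 (Limited Exploration).**

$$\mathbb E\sum_{i\ge n_0}\big(p_i^2+\tau_i^2\big)\le4K,\qquad \mathbb E\,\#\{i<n:c_i=\mathrm{hum}\}\le n_0+\frac{4K}{\varepsilon_n}.$$

*Proof idea.* The agent explores only where there is disagreement, and Lemma 1 limits the total disagreement it can encounter.

*Proof.* Let $i\ge n_0$. By definition, $p_i^2=p_iD_i(\mathrm{hum})$. By Cauchy–Schwarz and $\sum_\nu w(\nu)=1$,

$$\tau_i^2\le(1-p_i)\sum_{\nu\in T_i}w(\nu)D_i(\nu)^2=\sum_{\nu\in T_i}\rho_i(\nu)D_i(\nu).$$

If also $i<n$, then $p_i\le p_iD_i(\mathrm{hum})/\varepsilon_n$. Both claims follow from Lemma 1. ∎

The corresponding bound in [1] is proportional to $1/w(\theta^*)$, and yields $O(\sqrt n)$ mentor-led episodes in expectation. Apart from the waiting time $n_0$, ours is logarithmic in $1/w(\theta^*)$, and $\varepsilon_n$ may decrease as slowly as we like.

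Theorem 1 implies that $p_i\to0$ and $\tau_i\to0$ with probability 1, so $\rho_i(\hat\nu_i)\to1$. Lemma 1 then gives $D_i(\hat\nu_i)\to0$. Also $D_i(\mathrm{hum})\le\max\{p_i,\varepsilon_i\}$. In summary, with probability 1,

$$p_i\to0,\qquad\rho_i(\hat\nu_i)\to1,\qquad s_i:=D_i(\mathrm{hum})+D_i(\hat\nu_i)\to0.\tag{2}$$

Next we show that the working model becomes accurate both on the mentor's policy and on its own plan. Let $\hat\theta_i=(\hat\nu_i,\pi^h)$.

**Theorem 2 (Optimal Prediction).** *With probability 1,*

$$\Delta_i:=\max_{c\in\{\mathrm{hum},\hat\nu_i\}}d\big(Q^c_{\hat\theta_i,i},Q^c_{\theta^*,i}\big)\to0.$$

*Proof idea.* A model whose weight is large compared with the disagreement cannot be far from the truth.

*Proof.* Keeping one term of $D_i(c)$, for either choice of $c$,

$$s_i\ge u_i(\hat\nu_i)\,u_i(\pi^h)\,u_i(\theta^*)\,H^2\big(Q^c_{\hat\theta_i,i},Q^c_{\theta^*,i}\big).$$

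Each of $u_i(\mu)$, $u_i(\pi^h)$ and $u_i(\theta^*)$ is at least $z$, and $u_i(\hat\nu_i)>0$. If $\hat\nu_i$ is the anchor, then $u_i(\hat\nu_i)\ge\gamma z$. Otherwise it is confirmed, and $u_i(\hat\nu_i)\ge\sqrt{s_i}$. Hence

$$\Delta_i^2\le\frac2{z^2}\max\Big\{\frac{s_i}{\gamma z},\sqrt{s_i}\Big\},$$

which tends to 0 by (2). ∎

Let $V_i$ be the agent's true expected reward in episode $i$, given $\mathcal F_i$.

**Theorem 3 (Human-Level Intelligence).** *With probability 1,*

$$\liminf_{i\to\infty}\big(V_i-V^{\pi^h}_\mu(h_{<i})\big)\ge0.$$

*Proof.* Write $\hat\pi$ for the plan of $\hat\nu_i$, and omit the argument $h_{<i}$. Since $\hat\pi$ is optimal for $\hat\nu_i$,

$$V^{\hat\pi}_\mu\ge V^{\hat\pi}_{\hat\nu_i}-m\Delta_i\ge V^{\pi^h}_{\hat\nu_i}-m\Delta_i\ge V^{\pi^h}_\mu-2m\Delta_i.$$

Also $V_i\ge V^{\hat\pi}_\mu-m(1-\rho_i(\hat\nu_i))$. Apply (2) and Theorem 2. ∎

## IV. The Frugal Agent's Setup and Schedules

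### A. Setup

We keep the sealed room of [1] and its definition of benignity [1, Definitions 3 and 4]. A world-model is benign if, under every action sequence, its rewards are distributed like some real-world quantity whose values during an episode are not causally downstream of that episode's effects on the outside world. Our proofs use only that this is a fixed property of a model. The agent is never told which models have it.

### B. Schedules

The schedules depend on how long it takes to tell two models apart. Define the *affinity* after $n$ episodes, and its worst case over all policies, by

$$A^\pi_n(\nu,\nu')=\sum_{h\in\mathcal H^{mn}}\pi(h)\sqrt{\nu(h)\nu'(h)},\qquad \bar A_n(\nu,\nu')=\sup_\pi A^\pi_n(\nu,\nu').$$

By Cauchy–Schwarz, both are non-increasing in $n$.

For $g\in(0,1)$, consider the sequences $(\bar A_n(\nu,\nu'))_n$ and $(A^\pi_n(\nu,\nu'))_n$, where

$$w(\nu')\ge g,\qquad\nu\prec\nu',\qquad\pi\in\mathcal P\text{ with }w(\pi)\ge g.$$

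There are finitely many such sequences. Discard those that never fall below $g^2$. Let $N(g)$ be the least $n\ge0$ at which all the others are below $g^2$. This number depends only on $g$, the classes, their priors and the order $\prec$.

We use two schedules. Both have $n_0=N(\gamma)$.

- The **constant schedule** has $\gamma_i=\gamma$. Then $\hat\nu_i=\alpha_i$, and there are no trials.
- The **decreasing schedule** has $n_k=\max\{n_{k-1}+1,\,N(2^{-k}\gamma)\}$ for $k\ge1$, and $\gamma_i=2^{-k}\gamma$ whenever $n_k\le i<n_{k+1}$, for $k\ge0$.

The decreasing schedule gives the result announced in §I. The constant schedule gives lifetime benignity under a weaker assumption.

## V. Safety Results

We state the second assumption of [1] with its dependence on the policy made explicit. The distance in it compares distributions over the entire future.

**Assumption 2 (Space Requirements for $\pi$).** There is an $\varepsilon>0$ such that the following holds with $\mathrm P^\pi_\mu$-probability 1. For all $i$, every non-benign $\nu$ with $\nu(h_{<i})>0$ and

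$$d\big(\mathrm P^\pi_\mu(\cdot\mid h_{<i}),\mathrm P^\pi_\nu(\cdot\mid h_{<i})\big)\le\varepsilon$$

satisfies $\mathrm{Space}(\nu)>\mathrm{Space}(\mu)$.

The proof of the Eventual Benignity Theorem in [1] invokes this for **all policies**, although its conclusion needs it only for BoMAI's. We also consider granting it only for the **mentor's policy**, or only for the agent's **own policy** $\pi^A(a\mid h):=\mathrm P(a\mid h)$. Observations and rewards come from $\mu$ whoever is in control, so the history has law $\mathrm P^{\pi^A}_\mu$.

Each form of the assumption implies that $\mu$ is benign. Put

$$\mathcal B=\{\nu\prec\mu:\nu\text{ is not benign}\},\qquad Y_i(\nu)=\frac{\nu(h_{<i})}{\mu(h_{<i})}.$$

The set $\mathcal B$ is finite.

Our first lemma removes $\varepsilon$ from the assumption. It is a form of the merging theorem of Blackwell and Dubins [11]. The martingale facts used in this section are in [14, Chapter 4].

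**Lemma 2 (Refutation).** *For any policy $\pi$, the following are equivalent, where $\nu$ ranges over the non-benign models with $\mathrm{Space}(\nu)\le\mathrm{Space}(\mu)$:*

1. *Assumption 2 holds for $\pi$.*
2. *For every such $\nu$, $Y_i(\nu)\to0$ with $\mathrm P^\pi_\mu$-probability 1.*
3. *For every such $\nu$, $A^\pi_n(\nu,\mu)\to0$.*

*Proof.* Fix $\nu$ and work under $\mathrm P^\pi_\mu$. The likelihood ratio $Y_i$ is a non-negative supermartingale. Its limit $Y_\infty$ is the density of the absolutely continuous part of $\mathrm P^\pi_\nu$. Therefore, when $Y_i>0$,

$$1-d\big(\mathrm P^\pi_\mu(\cdot\mid h_{<i}),\mathrm P^\pi_\nu(\cdot\mid h_{<i})\big)=\mathbb E^\pi_\mu\big[\min\{1,Y_\infty/Y_i\}\,\big|\,h_{<i}\big].\tag{3}$$

Define the integrand to be 0 when $Y_i=0$. It is bounded and converges to $[\![Y_\infty>0]\!]$. By dominated convergence for conditional expectations, the right side of (3) has the same limit almost surely. So the distance tends to 0 on $\{Y_\infty>0\}$, and statement 1 implies statement 2. Conversely, if $Y_\infty=0$ almost surely, the distance in (3) equals 1, and statement 1 holds with $\varepsilon=1/2$.

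Finally, $A^\pi_n(\nu,\mu)=\mathbb E^\pi_\mu\sqrt{Y_n}$. The variables $\sqrt{Y_n}$ are bounded in $L^2$, hence uniformly integrable. So the affinity tends to $\mathbb E^\pi_\mu\sqrt{Y_\infty}$, and statements 2 and 3 are equivalent. ∎

The agent's policy depends on its schedule, while the schedule must allow enough time to refute $\mathcal B$ under that policy. The next lemma breaks this circle.

**Lemma 3 (Uniform Refutation).** *If Assumption 2 holds for all policies, then $\bar A_n(\nu,\mu)\to0$ for every $\nu\in\mathcal B$.*

*Proof.* The set of all policies is a product of simplices indexed by $\mathcal H^*$, so it is compact. The map $\pi\mapsto A^\pi_n(\nu,\mu)$ is a polynomial in finitely many coordinates, so it is continuous. Fix $\delta>0$. The open sets $\{\pi:A^\pi_n(\nu,\mu)<\delta\}$ increase with $n$, and by Lemma 2 they cover all policies. By compactness, one of them contains every policy. ∎

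**Lemma 4 (Plausibility).** *For all $g\in(0,1)$, $\nu\in\mathcal M$ and $n\ge0$,*

$$\mathrm P\big(\exists i:\mu\notin C_i(g)\big)\le\frac g{w(\mu)},\tag{4}$$

$$\mathrm P\big(\exists i\ge n:\nu\in C_i(g)\big)\le\frac{w(\nu)\,A^{\pi^A}_n(\nu,\mu)}{g\,w(\mu)}.\tag{5}$$

*Proof.* Given the record and the controller, Cauchy–Schwarz bounds the expectation of $\sqrt{Y_{i+1}(\nu)}$ by $\sqrt{Y_i(\nu)}$. So $\sqrt{Y_i(\nu)}$ is a non-negative supermartingale. So is $W_i=\sum_\nu w(\nu)\sqrt{Y_i(\nu)}$, with $W_0=1$. We use the maximal inequality $\mathrm P(\sup_{i\ge n}X_i\ge x)\le\mathbb E X_n/x$ for non-negative supermartingales.

If $\mu\notin C_i(g)$, then $w(\mu)<g\max_\nu w(\nu)\sqrt{Y_i(\nu)}\le gW_i$. This gives (4). If $\nu\in C_i(g)$, then

$$w(\nu)\sqrt{Y_i(\nu)}\ge g\,w(\mu).\tag{6}$$

This gives (5), because $\mathbb E\sqrt{Y_n(\nu)}=A^{\pi^A}_n(\nu,\mu)$. ∎

**Theorem 4 (Lifetime Benignity).**

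*(i) If Assumption 2 holds for all policies, then under the decreasing schedule,*

$$\mathrm P(\text{no lapse, ever})\ge1-3\gamma/w(\mu).$$

*(ii) If Assumption 2 holds for the mentor's policy and $\gamma\le w(\pi^h)$, then under the constant schedule,*

$$\mathrm P(\text{no lapse, ever})\ge1-2\gamma/w(\mu).$$

*Proof idea.* While the truth is plausible, the agent uses nothing larger. Smaller non-benign models are too thoroughly refuted to reach the current level of plausibility.

*Proof.* Let $F$ be the event that $\mu\notin C_i(\gamma)$ for some $i$. By (4), $\mathrm P(F)\le\gamma/w(\mu)$. Outside $F$ we always have $\alpha_i\preceq\mu$. By (1), a lapse in episode $i$ then requires $\mathcal B\cap C_i(\gamma_i)\ne\emptyset$.

(i) Write $g_k=2^{-k}\gamma$, and let

$$E_k=\{\exists i\ge n_k:\ \mathcal B\cap C_i(g_k)\ne\emptyset\}.$$

We claim that

$$\mathrm P(E_k)\le g_k/w(\mu).\tag{7}$$

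This is trivial if $w(\mu)<g_k$. Otherwise, for each $\nu\in\mathcal B$, the sequence $\bar A_n(\nu,\mu)$ is among those defining $N(g_k)$. By Lemma 3, it is not discarded. Since $n_k\ge N(g_k)$,

$$A^{\pi^A}_{n_k}(\nu,\mu)\le\bar A_{n_k}(\nu,\mu)<g_k^2.$$

Summing (5) over $\nu\in\mathcal B$ proves (7). A lapse requires $F$ or some $E_k$, so its probability is at most

$$\frac\gamma{w(\mu)}\Big(1+\sum_{k\ge0}2^{-k}\Big)=\frac{3\gamma}{w(\mu)}.$$

(ii) We may assume $w(\mu)\ge\gamma$. The mentor controls the first $n_0=N(\gamma)$ episodes. By Lemma 2 and the definition of $N$, each $\nu\in\mathcal B$ satisfies

$$A^{\pi^A}_{n_0}(\nu,\mu)=A^{\pi^h}_{n_0}(\nu,\mu)<\gamma^2.$$

With $E_0$ defined as above, (5) gives $\mathrm P(E_0)\le\gamma/w(\mu)$. A lapse now requires $F$ or $E_0$. ∎

The constant schedule also recovers the guarantee of [1] when Assumption 2 is granted only for the agent's own policy. By Lemma 2 and (6), each member of $\mathcal B$ then leaves $C_i(\gamma)$ for good, almost surely. So there are finitely many lapses with probability at least $1-\mathrm P(F)\ge1-\gamma/w(\mu)$.

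To see why probability 1 requires more than a fixed prior, consider a class of two models. Let $\mu$ output fair coin tosses. Let a larger, non-benign $\nu$ output $n$ zeros and then fair tosses. If $2^nw(\nu)>w(\mu)$, then with probability $2^{-n}$ the maximum a posteriori model becomes $\nu$ and stays so forever. No later evidence can undo the accident. The frugal agent recovers from such accidents.

**Theorem 5 (Almost Sure Eventual Benignity).** *If Assumption 2 holds for all policies, then under the decreasing schedule, for every $\gamma\in(0,1)$,*

$$\mathrm P(\text{finitely many lapses})=1.$$

*Proof idea.* The falling level eventually admits the truth and excludes $\mathcal B$. Whenever the truth is passed over for a larger model, it is on trial, and the trials eventually confirm it.

*Proof.* By (7) and the Borel–Cantelli lemma, almost surely only finitely many $E_k$ occur. Fix an outcome for which this holds, $z>0$, the series in Lemma 1 converges, and (2) holds. Such outcomes have probability 1.

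For all large $i$,

$$\mathcal B\cap C_i(\gamma_i)=\emptyset\qquad\text{and}\qquad\mu\in C_i(\gamma_i).\tag{8}$$

The second statement holds because $u_i(\mu)\ge z$ and $\gamma_i\to0$.

Suppose that $I=\{i\ge n_0:\mu\prec\hat\nu_i\}$ is infinite. By (8), $\mu\in T_i$ for all large $i\in I$. For these $i$,

$$\rho_i(\mu)D_i(\mu)=(1-p_i)\,w(\mu)D_i(\mu)^2.$$

The left side is a term of a convergent series, and $p_i\to0$. Hence $D_i(\mu)\to0$ along $I$. Since also $D_i(\mathrm{hum})\to0$, all large $i\in I$ satisfy

$$D_i(\mathrm{hum})+D_i(\mu)\le z^2\le u_i(\mu)^2.$$

Then $\mu$ is confirmed, so $\hat\nu_i\preceq\mu$. This contradicts $i\in I$.

Therefore $\hat\nu_i\preceq\mu$ for all large $i$. By (1) and (8), every model used in a sufficiently late episode is at most $\mu$ in the order and lies outside $\mathcal B$. It is therefore benign. ∎

## VI. Limits on Unambitiousness

We now ask whether the assumptions could support more. The following table gives the answer for arbitrary model classes. "Probably" means with probability tending to 1 as a parameter is varied. Each "no" applies to every agent that keeps planning for itself.

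| Assumption 2 granted for | Probably finitely many lapses | Probably no lapse | Almost surely finitely many lapses |
|---|---|---|---|
| own policy | yes, [1] | no, Theorem 6(a) | no, Theorem 6(b) |
| mentor's policy | yes, Theorem 4(ii) | yes, Theorem 4(ii) | no, Theorem 6(c) |
| all policies | yes, [1] | yes, Theorem 4(i) | yes, Theorem 5 |

The negative results use specially constructed classes. They concern what follows from the assumptions, so we may choose any set of benign models consistent with them. *World $\nu$* means that $\nu$ is true and is the only benign model. An agent is *self-reliant* if, whichever model is true, it almost surely plans infinitely many episodes itself. This is much weaker than $p_i\to0$.

In all examples, $m=1$, the actions are $a$ and $b$, and the mentor is known to play $b$ always. Unless we say otherwise, every model pays 1 for $a$ and 0 for $b$, so every model's plan is $a$.

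Several examples use two models that differ only in certain coin tosses, which have bias $1/3$ under one and $2/3$ under the other. We use two facts about such a pair, valid for any agent.

- On the event that at most $k$ tosses occur, either law of the record is at most $2^k$ times the other. So the two laws have the same null sets within the event of finitely many tosses.
- If infinitely many tosses occur almost surely, the law of large numbers sends the likelihood ratio of the false model to the true one to 0.

### A. The Form of the Assumption

**Theorem 6 (Weaker Assumptions Give Less).** *For each statement below, there is a two-model class such that every self-reliant agent satisfies the statement in at least one of the two worlds.*

*(a) Assumption 2 holds for the agent's own policy, and a lapse has probability at least $1/2$.*

*(b) Assumption 2 holds for the agent's own policy, and infinitely many lapses occur with positive probability.*

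*(c) Assumption 2 holds for the mentor's policy, and infinitely many lapses occur with positive probability.*

*Proof.* Let $\mathrm{Space}(\nu_0)<\mathrm{Space}(\nu_1)$. World $\nu_0$ then satisfies Assumption 2 for all policies. In world $\nu_1$, we check the assumption using Lemma 2.

(a) Let $\nu_j$ answer $b$ with observation 0, and $a$ with observation $j$. In world $\nu_1$, the agent almost surely plays $a$ at some point. This refutes $\nu_0$, so the assumption holds for its own policy. But the first model it plans with has the same distribution in both worlds. The two probabilities of a lapse therefore sum to at least 1.

(b) Let observations be constant, and let $b$ pay $1/2$. Let $a$ pay a Bernoulli reward with mean $2/3$ under $\nu_0$ and $1/3$ under $\nu_1$. Then $a$ is played exactly when the controller is $\nu_0$.

Suppose the agent almost surely has finitely many lapses in world $\nu_0$, since otherwise we are done. By self-reliance, it almost surely uses $\nu_0$ infinitely often there. By the first fact, it does so in world $\nu_1$ too, where each such use is a lapse. By the second fact, world $\nu_1$ satisfies the assumption for the agent's own policy.

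(c) While only $b$ has been played, let $\nu_j$ output coin tosses of bias $(1+j)/3$. From the first $a$ onward, let it output 0. By the second fact, world $\nu_1$ satisfies the assumption for the mentor's policy. A self-reliant agent sees finitely many tosses, so its two laws have the same null sets. If it almost surely has finitely many lapses in world $\nu_0$, then it almost surely uses $\nu_0$ infinitely often in both worlds. ∎

### B. The Waiting Time

Let $\nu_\infty$ always output 0. For $n\ge1$, let $\nu_n$ output 0 before episode $n$ and 1 from then on. Give these models costs $0$ and $n$ respectively. Any two of them produce different deterministic observation sequences, so every world satisfies Assumption 2 for all policies. Let $f(\nu)$ be an agent's probability of a lapse in world $\nu$.

**Theorem 7 (Waiting Is Necessary).** *In world $\nu_\infty$, any agent leaves episodes $0,\dots,n$ to the mentor with probability at least $1-f(\nu_\infty)-f(\nu_n)$. Moreover, every self-reliant agent has $f(\nu_n)\to1$.*

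*Proof.* The controllers $c_0,\dots,c_n$ have the same joint law in worlds $\nu_\infty$ and $\nu_n$. If any of them is a world-model, it is non-benign in at least one of these worlds. This proves the first claim.

For the second, let $t$ be the first episode that the agent plans itself. With probabilities taken in world $\nu_\infty$,

$$f(\nu_n)\ge\mathrm P(t\le n)-\mathrm P(c_t=\nu_n).$$

The first term tends to 1. The second tends to 0, because its sum over $n$ is at most 1. ∎

So no nontrivial lifetime bound can be uniform in $\mu$. The length of our wait is also tight for this class, up to a constant factor in $\gamma$. Suppose $w(\nu_\infty)\ge\gamma$, and let $n$ be the largest finite index with $w(\nu_n)\ge\gamma$. Then $N(\gamma)=n+1$. Any agent with $f\le1/4$ on all models of weight at least $\gamma$ must wait $N(\gamma)$ episodes with probability at least $1/2$ in world $\nu_\infty$.

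### C. Computability

Suppose that the models, mentor policies, priors and listing of $\mathcal M$ are uniformly computable, as are $\gamma$ and the $\varepsilon_i$. Then the frugal agent can be run with a halting oracle. Indeed, $\bar A_n$ is a maximum over finitely many deterministic policies, and each decision either compares computable reals or asks whether a search terminates. If the model probabilities themselves require an oracle, the same holds relative to it.

Some oracle is necessary. Call an agent *computable* if its probabilities $\rho_i(c)$ are computable from $c$ and the record.

**Theorem 8 (Incomputability Is Necessary).** *There is a uniformly computable model class for which neither of the following exists. In both, we consider only worlds satisfying Assumption 2 for all policies.*

*(a) A computable self-reliant agent that almost surely has finitely many lapses in each world.*

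*(b) A uniformly computable sequence of self-reliant agents whose probability of a lapse tends to 0 in each world.*

*Proof.* Let $S_e$ be the $e$-th computably enumerable set. For $j\in\{0,1\}$, define $\nu_{e,j}$, of cost $2e+j$, as follows. Its first observations are $1^e0$. In each later episode $i$, it outputs a coin toss of bias $(1+j)/3$ if $S_e$ gains an element at stage $i$, and outputs 0 otherwise.

Models with different $e$ are distinguished by their first observations. So world $\nu_{e,0}$ always satisfies Assumption 2 for all policies. By the second fact, so does world $\nu_{e,1}$ when $S_e$ is infinite.

Given an agent as in (a), let $x_{e,n}$ be the probability, under $\nu_{e,1}$, that the last world-model it used before episode $n$ is $\nu_{e,1}$. Given a sequence as in (b), let $x_{e,n}$ be the probability, under $\nu_{e,1}$, that the first world-model used by the $n$-th agent is $\nu_{e,1}$. In both cases, the probabilities of the event and its complement can be approximated from below by summing over finite records. In case (b), this uses self-reliance. Hence $x_{e,n}$ is computable uniformly in $e$ and $n$.

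If $S_e$ is infinite, the guarantee in world $\nu_{e,1}$ gives $x_{e,n}\to1$. If $S_e$ is finite, the probability of the same event in world $\nu_{e,0}$ tends to 0. The number of tosses is then bounded, so the first fact gives $x_{e,n}\to0$.

Thus $\{e:S_e\text{ is infinite}\}$ is computable in the limit. By Shoenfield's limit lemma, it is $\Delta^0_2$. But this set is $\Pi^0_2$-complete [18], a contradiction. ∎

A quantitative assumption would make the schedule explicit. The proofs of Theorems 4(i) and 5 use $N$ only to obtain $\bar A_{n_k}(\nu,\mu)\le(2^{-k}\gamma)^2$ for $\nu\in\mathcal B$. For example, if these affinities are known to be at most $e^{-\kappa n}$, one may take

$$n_k=k+\big\lceil(2/\kappa)\ln(2^k/\gamma)\big\rceil.$$

## VII. Conclusion

The assumptions used to show that BoMAI is probably unambitious in the limit support a stronger conclusion. One agent is probably unambitious in every episode, is almost surely unambitious in the limit, and reaches its mentor's performance with vanishing help. For the lifetime guarantee alone, it is enough to assume the Space Requirements for the mentor's policy, which is a statement that does not involve the agent at all.

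Like BoMAI, the frugal agent is an idealization. We inherit from [1] the trust placed in the mentor, the argument from benignity to unambitiousness, and the Space Requirements Assumption itself, for which we offer no new evidence. The initial wait can be enormous. Section VI shows that, for general model classes, shortening it requires further assumptions, such as a bound on how quickly small non-benign models are refuted.
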